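# Sequential One-Sided Testing of Markov Chains Against Unstable Alternatives

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fields, Javidi and Shekhar showed that a known finite Markov chain can be tested against an unknown ergodic alternative essentially as fast as by the sequential probability ratio test (SPRT) that knows the alternative. We ask what remains of this when the state space is countable and the alternative need not have a stationary distribution, as when a queue is overloaded.

We first characterize the irreducible null chains for which, at every level, one test detects every alternative that the SPRT detects. They are the recurrent chains and the degenerate chains whose law is carried by countably many trajectories. We then study the price of not knowing the alternative for birth–death chains. It is governed by the exponential decay rate $\kappa$ of the height of an excursion. Adaptation is free exactly when $\kappa=\infty$, and it costs a finite factor exactly when $\kappa>0$. For small $\kappa$ the optimal factor has order $\kappa^{-1/2}$. Thus there is no loss for the $M/M/\infty$ queue, while for the $M/M/1$ queue with load $\rho$ the factor has order $(1-\rho)^{-1/2}$.

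## I. Introduction

An operator who monitors a network usually has a model of its normal behavior and little idea of how it will fail. Fields, Javidi and Shekhar [1] formalized this as a one-sided sequential test of a known Markov chain against all other chains. Their test learns the transition matrix from the data and plugs it into Wald's SPRT [2]. Learning costs $O(\log t)$ nats while evidence grows linearly in $t$, so ignorance of the alternative is asymptotically free. They emphasize that they need little of the alternative beyond a stationary distribution.

On a finite state space this assumption is mild. For a queue it excludes overload, one of the anomalies of most interest. An unstable chain visits each state finitely often, so no row of its transition matrix is ever learned. The cost of learning is then paid again at every new state, and it may consume all the evidence.

In this paper we ask which null chains can be monitored with no stability assumption on the alternative, and at what price. The answer depends on how unlikely the null is to wander far. An alternative can hide information in every row it passes through, but the passage is itself evidence against a recurrent null. Our results balance these two effects.

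### A. Notation

All chains have a countable state space and start at a fixed state. The trajectory law of a transition matrix $Q$ is $\mathbb P_Q$, and $\mathbb P_x$ is the law of the null chain started at $x$. We write $b=\log(1/\alpha)$. Geometric variables take values in $\{0,1,\dots\}$ and are indexed by their means. The letters $c,C$ denote positive absolute constants unless stated otherwise. Constants in $O(\cdot)$ may depend on the chains, on tuning parameters and, in almost sure statements, on the trajectory. Standard tools are stated in Appendix A.

## II. Problem Setup

### A. Problem Formulation

The tester knows an irreducible transition matrix $P$, observes a chain $X_0,X_1,\dots$ with unknown matrix $Q$, and tests

$$H_0:Q=P\qquad\text{vs}\qquad H_1:Q\ne P.$$

A level-$\alpha$ test is a stopping time $\tau$ with $\mathbb P_P(\tau<\infty)\le\alpha$. The benchmark is the SPRT that knows $Q$:

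$$L_t^*=\prod_{s=1}^t\frac{Q(X_s|X_{s-1})}{P(X_s|X_{s-1})},\qquad \tau^*_\alpha=\inf\{t:L^*_t\ge1/\alpha\}.$$

It has power one at every level exactly when $\mathbb P_Q\perp\mathbb P_P$. We call such a $Q$ *distinguishable*.

**Definition 1.** A test is *universal* if $\mathbb P_Q(\tau<\infty)=1$ for every distinguishable $Q$.

Without a stationary distribution, evidence need not grow linearly. We therefore measure speed by direct comparison with the SPRT.

**Definition 2.** The *price of adaptation* $K(P)$ is the infimum of the $K\ge1$ for which some family $(\tau_\alpha)$ of level-$\alpha$ tests has the following property. For every $Q\ne P$ that uses only transitions allowed by $P$, $\mathbb P_Q$-almost surely,

$$\tau_\alpha\le\tau^*_{\alpha^K}\quad\text{for all sufficiently small }\alpha.$$

If $t^{-1}\log L_t^*\to D>0$, this property says that $\limsup\tau_\alpha/b\le K/D$. For ergodic $Q$ the rate $D$ is the divergence $D_M(Q\|P)$ of [1].

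### B. Related Work

The test of [1] has been extended to composite nulls, with a matching first-order lower bound, by Sethi et al. [3]. Wang and Si [4] analyze a mixture version for use in control. Both concern finite state spaces. The existence and rates of power-one tests for i.i.d. data are studied in [5]–[7]. In particular, Ramdas [6] gives i.i.d. alternatives that are testable individually but not simultaneously. We know of no earlier characterization for countable Markov chains, and of no bounds on the price of adapting to alternatives without a stationary distribution.

Recurrence plays a related role in the theory of mixtures of Markov chains [8]. Our lower bounds use priors with independent random signs, a standard device in goodness-of-fit testing [9]. The resulting contrast between sums of squares and of fourth powers goes back to Kakutani's theorem [10]. The branching structure of the edge counts of a birth–death chain is classical [11], [12], and was used for inference in random environments in [13]. The quadratic statistic in our test is a Meixner polynomial; see [14].

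## III. Theoretical Results

### A. General Approach

Our arguments have three components.

- **Hidden perturbations.** A random sign in one row can give the SPRT about $\varepsilon$ nats, while revealing only about $\varepsilon^2$ nats to a tester who does not know the sign.
- **Evidence from escape.** Under a birth–death null, an excursion that reaches $n$ states supplies about $\kappa n$ nats or more. The worst ratio $(\kappa+\varepsilon)/(\kappa+\varepsilon^2)$ has order $\kappa^{-1/2}$ for small $\kappa$.
- **Bets in spatial order.** To attain this ratio, we process the rows in order of distance from the current state, rather than in order of time. Each row's sample size is then known before its data are read.

### B. General Case

Call a trajectory an *atom* if it has positive probability under the null. Let $\mathcal N$ be the event that the trajectory is not an atom, and put $\beta=\mathbb P_P(\mathcal N)$. For example, $\beta=1$ if the entries of $P$ are bounded away from one.

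**Theorem 1.** *Let $P$ be irreducible.*

*(a) If $P$ is recurrent, then at every level there is a test with power one against every $Q\ne P$.*

*(b) If $P$ is transient, then every level-$\alpha$ test satisfies*

$$\sup_{Q\text{ distinguishable}}\mathbb P_Q(\tau=\infty)\ge\beta-\alpha,$$

*while a universal level-$\alpha$ test exists for every $\alpha>\beta$.*

*Hence universal tests exist at all levels if and only if $P$ is recurrent or $\beta=0$.*

*Proof of (a).* Enumerate by $j\ge1$ the triples $(x,y,r)$ with $0<P(y|x)<1$ and $r\in(0,1)$ rational. Let $L^{(j)}$ be the likelihood ratio of Bernoulli$(r)$ to Bernoulli$(P(y|x))$ for the indicators that a departure from $x$ goes to $y$. Reject when any of the following happens:

- a transition forbidden by $P$ occurs;
- some $L^{(j)}$ reaches $2^{j+1}/\alpha$;
- the $k$th return to $X_0$ has not occurred by time $t_k$, for some $k\ge1$.

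By recurrence we can choose $t_k$ so that the $k$th deadline is missed with null probability at most $\alpha2^{-k-1}$. Ville's inequality then gives level $\alpha$.

Under $Q\ne P$, if there are finitely many returns, a deadline is missed. Otherwise, take a $P$-path from $X_0$ to a row where $Q$ and $P$ differ. The first such row on the path is visited infinitely often. By the strong law, either a forbidden transition occurs or some $L^{(j)}$ tends to infinity. ∎

*Proof of (b).* If $\alpha>\beta$, choose finitely many atoms of total mass at least $1-\alpha$, and reject once the data disagree with all of them. A distinguishable $Q$ gives these atoms no mass, so the test is universal.

For the lower bound, choose for each $x$ a set $A_x$ such that

$$v_x:=P(A_x|x)\big(1-P(A_x|x)\big)\ge\tfrac15\big(1-\max_yP(y|x)\big).$$

A most likely successor will do if its mass is at least $1/3$. Otherwise some set has mass in $[1/3,2/3]$. Let $g_x<\infty$ be the expected number of visits to $x$ starting from $x$. Put $a(x)=\min\{v_x,1/g_x\}$ and $\beta(x)=\mathbb P_x(\mathcal N)$. Until the last step we work under the null.

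*Step 1: $\sum_ta(X_t)=\infty$ almost surely on $\mathcal N$, from any starting state.* Let $\Gamma=\{x:v_x>1/g_x\}$. From $x\in\Gamma$, the chain makes at least $g_x/2$ visits to $x$ with probability at least $1/2$. Thus, whenever $X_t\in\Gamma$, the event $\{\sum_{s\ge t}a(X_s)\ge1/2\}$ has conditional probability at least $1/2$. By Hunt's lemma, the series diverges if $\Gamma$ is visited infinitely often.

If $\Gamma$ is visited finitely often and the series converges, then $\sum_t(1-\max_yP(y|X_t))<\infty$. By the conditional Borel–Cantelli lemma, the chain eventually takes only most likely transitions. The product of their probabilities is positive, so the trajectory is an atom.

*Step 2: sizes of the perturbations.* Fix $\eta\in(0,1/100)$. We construct $f$ with $0\le f\le\eta a$ such that

$$\sum_tf(X_t)=\infty\ \text{ a.s. on }\mathcal N,\qquad \mathbb E\sum_tg_{X_t}f(X_t)^2\le4\eta. \tag{1}$$

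For $k\ge1$, let $\lambda_k=\eta2^{-k}$. For a finite set $F_k$ define

$$\zeta_k(x)=\mathbb E_x\prod_{t\ge0}\big(1+\lambda_k(a1_{F_k})(X_t)\big)^{-1}.$$

Enumerate the states. By Step 1 we may take $F_k$ so large that $\zeta_k(x)\le1-\beta(x)/2$ for the first $k$ of them. Set

$$f_k=\lambda_ka1_{F_k}\zeta_k=P\zeta_k-\zeta_k,\qquad S_k=\sum_tf_k(X_t),\qquad f=\sum_kf_k.$$

Transience gives $P^n\zeta_k\to1$, so $\mathbb E_xS_k=1-\zeta_k(x)\le1$. The Markov property then gives $\mathbb E_xS_k^2\le2$.

If $\beta(x)\ge1/2$, the Paley–Zygmund inequality yields $\mathbb P_x(S_k\ge1/8)\ge1/128$ for all large $k$. Hence $\mathbb P_x(\sum_tf(X_t)=\infty)\ge1/128$. Since $\beta(X_t)\to1$ on $\mathcal N$, Lévy's zero–one law proves the first part of (1). For the second, $g_xf_j(x)\le\lambda_j$ implies

$$g_xf(x)^2\le2\sum_kf_k(x)\sum_{j\ge k}\lambda_j=4\sum_k\lambda_kf_k(x).$$

*Step 3: the alternatives.* Let $\psi_x(y)=1_{A_x}(y)-P(A_x|x)$ and $\delta_x=(f(x)/v_x)^{1/2}\le\sqrt\eta$, with $\delta_x=0$ if $v_x=0$. For independent uniform signs $\xi_x$, define

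$$Q_\xi(y|x)=P(y|x)\big(1+\xi_x\delta_x\psi_x(y)\big).$$

Let $L^\xi_t$ be its likelihood ratio. Since $\sqrt{1+y}\le1+y/2-y^2/16$ for $|y|\le1$, the process $(L_t^\xi)^{1/2}\exp(\frac1{16}\sum_{s<t}f(X_s))$ is a nonnegative supermartingale. By (1), $L^\xi_t\to0$ almost surely on $\mathcal N$, for every $\xi$.

*Step 4: their average is close to the null.* The averaged likelihood ratio is $M_t=\prod_xM_{x,t}$. Here $M_{x,t}=(L^+_{x,t}+L^-_{x,t})/2$, and $L^\pm_{x,t}$ is the product of $1\pm\delta_x\psi_x$ over the departures from $x$ so far.

Fix $x$ and drop it from the notation. At a departure from $x$, the increment of this martingale has conditional variance $f\,(L^+-L^-)^2/4$. Let $H(y)$ be the probability of hitting $x$ from $y$, with $H(x)=1$. Write $\langle\cdot\rangle$ for the mean under $P(\cdot|x)$, and put

$$c_\pm=\langle H(1\pm\delta\psi)^2\rangle,\qquad c_0=\langle H(1-\delta^2\psi^2)\rangle.$$

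Applying the strong Markov property at successive visits to $x$ gives

$$\mathbb E(M_{x,t}-1)^2\le\frac{fH(X_0)}4\sum_{j\ge0}\big(c_+^j+c_-^j-2c_0^j\big). \tag{2}$$

Since $\langle1-H\rangle=1/g$ and $\langle\psi\rangle=0$, we have $g(1-c_\pm)=1\pm s-w$ and $g(1-c_0)=1+w$, where

$$s=2g\delta\langle(1-H)\psi\rangle,\qquad w=g\delta^2\langle H\psi^2\rangle.$$

Here $0\le w\le gf\le\eta$, and $s^2\le4gf$ by Cauchy–Schwarz. The series in (2) therefore equals

$$g\left[\frac{2(1-w)}{(1-w)^2-s^2}-\frac2{1+w}\right]\le Cg^2f.$$

The expected number of visits to $x$ is $H(X_0)g$, so (1) and (2) give $\sum_x\mathbb E(M_{x,t}-1)^2\le C\eta$. These martingales never move at the same step, so also $\mathbb E(\sum_x(M_{x,t}-1))^2\le C\eta$.

Now $|\log(1+y)-y|\le y^2$ for $|y|\le1/2$. It follows that $M_t\to1$ in probability as $\eta\to0$, uniformly in $t$. Because $\mathbb EM_t=1$, the convergence holds in $L^1$, uniformly in $t$. Thus the average of the laws $\mathbb P_{Q_\xi}$ tends to $\mathbb P_P$ in total variation.

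*Step 5: removing the atoms.* There are countably many atoms. Each visits infinitely many states, and $\beta(X_t)\to0$ along each. We can therefore choose a set $J$ that contains infinitely many states of every atom and has $\sum_{x\in J}\beta(x)\le\eta$. Obtain $Q'_\xi$ from $Q_\xi$ by replacing the rows in $J$ with rows whose entries are at most $1/2$.

The likelihood ratio of $Q'_\xi$ tends to zero along every atom. On $\mathcal N$, Borel–Cantelli and transience show that $J$ is visited finitely often, so the ratio tends to zero there by Step 3. Hence every $Q'_\xi$ is distinguishable.

The event that $\tau=\infty$ and $J$ is never visited has null probability at least $\beta-\alpha-\eta$. It has the same probability under $Q_\xi$ and $Q'_\xi$. Average over $\xi$, apply Step 4, and let $\eta\to0$. ∎

**Remark 1.** When $\beta=1$, take $J=\emptyset$. Every test then has power arbitrarily close to its level, or lower, against some distinguishable chain whose entries are within a factor $1\pm\sqrt\eta$ of those of $P$. This holds no matter how often the null revisits its states before escaping.

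### C. Birth–Death Case

Let the states be $0,1,2,\dots$, with $X_0=0$ and $P(1|0)=1$. From $x\ge1$ the null moves up with probability $p_x\in(0,1)$ and down otherwise. We assume that $p_x\le1/2$ for all $x$ larger than some $x_*$. Define

$$\nu_x=\frac{1-p_x}{p_x},\qquad r_x=\prod_{y=1}^x\nu_y,\qquad h(n)=\sum_{x=0}^{n-1}r_x,\qquad V(n)=\log h(n).$$

By the gambler's ruin formula, an excursion from $0$ reaches $n$ with probability $e^{-V(n)}$. Put

$$\kappa=\liminf_{n\to\infty}V(n)/n\in[0,\infty],\qquad n_t=\max_{s\le t}X_s.$$

Call $x$ *regular* if $1\le\nu_x\le3$. Since $\log r_{n-1}\le V(n)$, at most $V(n)+O(1)$ of the states $1,\dots,n$ are irregular.

To put the data in spatial order, give each state an independent stack of i.i.d. moves drawn from its row. At each visit the chain uses the next move in the stack. For fixed integers $0\le z\le n$ and $k\ge0$, read the stacks as follows.

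1. Read the first $k$ moves at $z$.
2. Take the other states $x\in\{1,\dots,n\}$ in order of distance from $z$. Let $U_x$ be $1\{x<z\}$ plus the number of moves into $x$ read at its neighbor on the side of $z$.
3. Read the stack at $x$ until $U_x$ moves toward $z$ have appeared. Let $Y_x$ count the moves away from $z$ that were read. If the stack cannot supply these moves, abandon the reading.

**Lemma 1.** *Given everything read earlier, $Y_x$ is a sum of $U_x$ independent geometric variables whose mean is the odds of moving away from $z$. If $X_t=z$, $n_t=n$, and the chain has departed from $z$ exactly $k$ times, then the moves read at $1,\dots,n$ are exactly those used up to time $t$.*

*Proof.* The number $U_x$ is determined by other stacks, which gives the first claim. For the second, an edge below $z$ has been crossed once more upward than downward. An edge above $z$ has been crossed equally often in both directions. Finally, the last departure from any $x\ne z$ was toward $z$. ∎

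A *bet* on row $x$ is a nonnegative function $B_x$ of its counts whose null mean, given $U_x$, is at most one. For $x=z$, the mean is taken with $k$ fixed. We set $B_x=1$ for an empty row.

> **Algorithm 1: Test for birth–death data**
>
> **Input:** null $P$, level $\alpha$, and a rule for choosing bets.
>
> For $t=1,2,\dots$:
> 1. Observe $X_t$ and orient the transition counts toward $z=X_t$.
> 2. Compute $L_t=\prod_{x=1}^{n_t}B_x$ and $G_t=\max\{\log L_t,V(n_t)\}$.
> 3. Reject if $G_t\ge\log\big(2(t+1)^5/\alpha\big)$.

We use two bets. Let $\ell_x$ be the contribution of row $x$ to $\log L^*_t$, and let $\hat\ell_x\ge\ell_x$ be its maximum over all alternative rows. Chernoff's bound gives $\hat\ell_x$ the null tail bound $2e^{-s}$. Hence, for $0<\theta<1$, the *likelihood bet*

$$B=\frac{1-\theta}{1+\theta}\,e^{\theta\hat\ell} \tag{3}$$

is a bet. At a regular state $x\ne z$, the null odds $\nu$ of moving away from $z$ lie in $[1/3,3]$. There we may also use the *quadratic bet*

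$$B=(1-\lambda^2)(1+\lambda\phi)+\frac{\lambda^2}3e^{\hat\ell/2},\qquad \phi=\frac{(Y-U\nu)^2-(1+2\nu)(Y-U\nu)}U-\nu(1+\nu). \tag{4}$$

**Lemma 2.** *There are absolute constants $\lambda_0\in(0,1/50]$ and $C_0$ with the following property. For $0<\lambda\le\lambda_0$, $\nu\in[1/3,3]$ and $U\ge1$, the function (4) is a bet. If the true odds are $\mu\in[0,\infty)$, then $Z=\min\{1,\log B-\lambda\ell/6\}$ satisfies*

$$Z\ge-1,\qquad\mathbb E_\mu Z\ge-C_0\lambda^2.$$

The proof is in Section III-D.

**Theorem 2.** *Algorithm 1 has level $\alpha$ with any bets. Moreover:*

1. *If $\kappa=0$, then $K(P)=\infty$.*
2. *If $0<\kappa\le1$, then $c/\sqrt\kappa\le K(P)-1\le C/\sqrt\kappa$.*
3. *If $1\le\kappa<\infty$, then $c/\kappa\le K(P)-1\le C\log(2\kappa)/\kappa$.*
4. *If $\kappa=\infty$, then $K(P)=1$.*

*Proof. Step 1: level.* For each triple $(z,k,n)$, Lemma 1 shows that the product of the bets has null mean at most one. At most $(t+1)^3$ triples are possible at time $t$, so $\mathbb E_PL_t\le(t+1)^3$. Also $\mathbb P_P(n_t\ge n)\le te^{-V(n)}$, so $\mathbb E_Pe^{V(n_t)}\le t^2$. Markov's inequality bounds the level by $\alpha\sum_{t\ge1}(t+1)^{-2}\le\alpha$.

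*Step 2: upper bounds.* Let $0<\kappa'<\kappa$, so that $n_t\le G_t/\kappa'+O(1)$. Lemma 3 in Appendix B shows that $\log t=o(\log L_t^*)$ almost surely under every alternative. Consequently, an almost sure bound

$$\log L^*_t\le K_0G_t+O(\log t) \tag{5}$$

with $K_0\ge1$ implies $K(P)\le K_0$. To see this, evaluate (5) at $t=\tau^*_{\alpha^K}$ for any $K>K_0$.

Using (3) in every row gives

$$\log L_t\ge\theta\log L_t^*-n_t\log\frac{1+\theta}{1-\theta}. \tag{6}$$

So (5) holds with $K_0=\theta^{-1}\big(1+\frac1{\kappa'}\log\frac{1+\theta}{1-\theta}\big)$. Taking $\theta=1-1/(2\kappa)$ proves the upper bound in part 3. Letting $\kappa'\to\infty$ and then $\theta\to1$ proves part 4.

For $\kappa\le1$, let $\lambda=\lambda_0\sqrt\kappa$. Use (4) at regular states other than $z$, and use (3) with $\theta=\lambda/6$ elsewhere. Each row of the second kind has $\log B_x-\lambda\ell_x/6\ge-\lambda$.

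For a fixed triple, let $Z_x$ be the variables of Lemma 2 in the rows of the first kind. Set $Z_x=0$ for empty rows and once a reading is abandoned. Lemmas 1 and 2 and the Azuma–Hoeffding inequality give

$$\mathbb P_Q\Big(\sum_xZ_x\le-(C_0+1)\lambda^2n-3\lambda^{-2}\log(t+1)\Big)\le(t+1)^{-6}.$$

Sum over the triples possible at time $t$ and apply Borel–Cantelli. Almost surely,

$$\log L_t\ge\frac\lambda6\log L^*_t-(C_0+1)\lambda^2n_t-\lambda V(n_t)-O(\log t).$$

With $\kappa'=\kappa/2$, this gives (5) with $K_0=6\big(\lambda^{-1}+(C_0+1)\lambda/\kappa'+1\big)\le C/\sqrt\kappa$.

*Step 3: random alternatives.* Fix any family $(\tau_\alpha)$ of level-$\alpha$ tests. We draw the down-to-up odds $\mu_x<\infty$ of $Q$ independently across states. Write $\mathbb P$ for the joint law of $Q$ and the trajectory, and let $T_n$ be the hitting time of $n$. By Lemma 1 with $z=n$ and $k=0$, the counts at time $T_n$ satisfy

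$$U_{n-1}=1,\qquad U_{x-1}=Y_x+1,$$

and $\mu_x$ is independent of everything read before row $x$.

Let $M$ be the average of $L^*_{T_n}$ over $Q$. It is the likelihood ratio of the trajectory marginal of $\mathbb P$ to the null. Therefore

$$\mathbb P(\tau_\alpha\le T_n,\ \log M\le s)\le\alpha e^s,\qquad\mathbb P(\log M\le-s)\le e^{-s}. \tag{7}$$

To prove $K(P)\ge K$, it suffices to find infinitely many $n$ such that, with $\mathbb P$-probability bounded below,

$$\tau_\alpha>T_n\quad\text{and}\quad\log L^*_{T_n}\ge K\log(1/\alpha) \tag{8}$$

for some $\alpha\le\alpha_n$, where $\alpha_n\to0$. Indeed, (8) then occurs infinitely often with positive probability. By Fubini's theorem it does so under some fixed $Q$.

*Step 4: lower bound for $\kappa<1/36$.* Fix $\varepsilon\in(\sqrt\kappa,1/6]$, and consider large $n$ with $V(n)\le\varepsilon^2n$. We perturb the null conditioned to escape, whose rows for $x\ge1$ are $P(y|x)h(y)/h(x)$. Its odds are $\bar\mu_x=\nu_xh(x-1)/h(x+1)$, and its likelihood ratio at time $T_n$ is $h(n)$.

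Put $u_x=h(x+1)/r_x$. Direct calculation gives

$$u_x=1+\frac{u_{x-1}}{\nu_x},\qquad\bar\mu_xu_x=u_{x-1}-1,\qquad1-\frac1{u_x}=\frac{h(x)}{h(x+1)}. \tag{9}$$

The last identity implies $\sum_{x=1}^{n-1}1/u_x\le V(n)$. Call $x$ *good* if it is regular and $u_{x-1},u_x\ge3$. At most $7V(n)+O(1)$ states below $n$ are not good, so at least $n/4$ of the states up to $n/2$ are good. At a good state, $\bar\mu_x\in[4/9,3]$ and $u_x/u_{x-1}\in[1/3,2]$.

Set $\delta_x^2=\varepsilon/u_{x-1}$ at good states and $\delta_x=0$ elsewhere. With independent uniform signs, take

$$\mu_x=\bar\mu_x(1+\xi_x\delta_x).$$

The moments $m_x=\mathbb EU_x$ and $d_x=\mathbb E[U_x(U_x+1)]$ obey

$$m_{x-1}=1+\bar\mu_xm_x,\qquad d_{x-1}=2+4\bar\mu_xm_x+\bar\mu_x^2(1+\delta_x^2)d_x.$$

Downward induction from $m_{n-1}=1$ and $d_{n-1}=2$, using (9), gives

$$m_x=u_x\big(1-h(x)/h(n)\big),\qquad d_x\le4u_x^2. \tag{10}$$

For the second bound, the induction step with $u=u_{x-1}$ is $2+4(u-1)+4(u-1)^2(1+\varepsilon/u)\le4u^2$.

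The function $h$ is unbounded and convex beyond $x_*$. Hence $h(x)/h(n)\le2/3$ for $x\le n/2$ and large $n$. By (10), the variable $W=\sum_{x=1}^{n-1}\delta_x^2U_x$ has $\mathbb EW\ge\varepsilon n/36$ and $\mathbb EW^2\le(4\varepsilon n)^2$. Paley–Zygmund gives an absolute $\gamma>0$ such that

$$\mathbb P(W\ge\varepsilon n/72)\ge4\gamma. \tag{11}$$

We now compare the evidence with and without the signs. The Hellinger affinity between the geometric laws with means $\mu_x$ and $\bar\mu_x$ is at most $e^{-c_1\delta_x^2}$, for an absolute $c_1>0$. Conditioning row by row gives $\mathbb E\big[(h(n)/L^*_{T_n})^{1/2}e^{c_1W}\big]\le1$. So, with probability at least $1-1/n$,

$$\log L^*_{T_n}\ge2c_1W-2\log n. \tag{12}$$

Next, $M=h(n)\prod_xM_x$, where $M_x$ averages the two likelihood ratios of row $x$ relative to $\bar\mu_x$. For geometric mass functions $\pi_\mu$, summing a geometric series gives

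$$\sum_y\frac{\pi_\mu(y)\pi_{\mu'}(y)}{\pi_{\bar\mu}(y)}=\Big(1-\frac{(\mu-\bar\mu)(\mu'-\bar\mu)}{\bar\mu(1+\bar\mu)}\Big)^{-1}.$$

Put $w=\delta_x^2\bar\mu_x/(1+\bar\mu_x)\le1/2$. By Jensen's inequality,

$$\mathbb E[\log M_x\mid U_x]\le\log\frac{(1-w)^{-U_x}+(1+w)^{-U_x}}2=\log\frac{\cosh(U_x\operatorname{artanh}w)}{(1-w^2)^{U_x/2}}\le2\delta_x^4U_x^2.$$

By (10), $\mathbb E\log M\le V(n)+32\varepsilon^2n\le33\varepsilon^2n$. By (7), the negative part of $\log M$ has mean at most one.

Choose $b=68\varepsilon^2n/\gamma$ and $\alpha=e^{-b}$. For large $n$, Markov's inequality gives $\mathbb P(\log M>b/2)\le\gamma$. Then (7) gives $\mathbb P(\tau_\alpha\le T_n)\le\gamma+e^{-b/2}$. Combining this with (11) and (12), with probability at least $2\gamma$,

$$\tau_\alpha>T_n,\qquad W\ge\varepsilon n/72,\qquad\log L^*_{T_n}\ge cb/\varepsilon. \tag{13}$$

Thus $K(P)\ge c/\varepsilon$. Letting $\varepsilon\downarrow\sqrt\kappa$ proves part 1, and proves $K(P)\ge c/\sqrt\kappa$ for $0<\kappa<1/36$.

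*Step 5: lower bound for every finite $\kappa$.* Now let each $\mu_x$ be uniform on $\{0,1\}$, so that $\mathbb EU_x\le2$ and $\mathbb EY_x\le1$. The variable $\log M$ is at most the negative log-probability of the path under the null. For large $n$, the latter has mean at most

$$\sum_{x=1}^{n-1}\big(2\log(1+\nu_x)+\log(1+1/\nu_x)\big)\le2V(n)+3n.$$

Along a subsequence, therefore, $\log M\le(4\kappa+7)n$ with probability at least $1/2$.

Given $U_x\ge1$, the law of $Y_x$ for $\mu_x=0$ has Hellinger affinity at most $\sqrt{3/4}$ with the mixture of the two laws. The other affinity is at most one. Hence $\mathbb E(M/L^*_{T_n})^{1/2}\le0.94^{n-1}$, and

$$\log L^*_{T_n}\ge\log M+n/10$$

with probability tending to one.

Let $j=\lceil\log M+n/20\rceil$. By (7), $j\ge n/30$ with probability tending to one. By (7) and a union bound over the values of $j$, the event that $1\le j\le(4\kappa+8)n$ and $\tau_{e^{-j}}\le T_n$ has probability at most $(4\kappa+8)ne^{-n/20}$. So, with probability at least $1/2-o(1)$,

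$$n/30\le j\le(4\kappa+8)n,\qquad\tau_{e^{-j}}>T_n,\qquad\log L^*_{T_n}\ge j+n/21.$$

This is (8) with $K=1+1/(84(\kappa+2))$. It proves the lower bound in part 3 and, together with Step 4, the lower bound in part 2. ∎

**Remark 2.** Run Algorithm 1 with the bets (3) for a sequence $\theta_j\uparrow1$ at levels $\alpha2^{-j}$, and stop at the first rejection. When $\kappa=\infty$, this single family attains every $K>1$. For any $\kappa$, it also attains every $K>1$ against irreducible positive recurrent alternatives. For those, $n_t=o(t)$ and the evidence grows at least linearly, so the loss in (6) is negligible. The lower bounds thus depend on dropping the stationarity assumption of [1].

### D. Bets

For small $\theta$, the likelihood bet collects a fraction $\theta$ of a row's evidence at a cost of order $\theta$. The quadratic bet collects a fraction of order $\lambda$ at a cost of order $\lambda^2$. This difference improves the price from $1/\kappa$ to $1/\sqrt\kappa$.

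*Proof of Lemma 2.* Put $s=U(\mu-\nu)^2$. Since $Y$ has mean $U\mu$ and variance $U\mu(1+\mu)$,

$$\mathbb E_\mu\phi=(U+1)(\mu-\nu)^2\ge s.$$

Completing the square gives $\phi\ge-25$. Also $\mathbb E_\nu\phi=0$, and $\mathbb E_\nu e^{\hat\ell/2}\le3$ by (3). So (4) is a bet.

Let $A=4\log(3/\lambda^2)+4$, and take $\lambda_0$ small throughout. If $\hat\ell\le A$, the first term of (4) gives $Z\ge-1/2$. If $\hat\ell>A$, the second gives $Z=1$. It remains to bound the mean.

Let $I(y)$ be the KL divergence of the geometric law with mean $y$ from the one with mean $\nu$. Then $I(\nu)=I'(\nu)=0$ and $I''(y)=1/(y(1+y))$. Consequently

$$c\min\{(y-\nu)^2,|y-\nu|\}\le I(y)\le(y-\nu)^2/\nu.$$

Moreover, $\hat\ell=UI(Y/U)$ and $\mathbb E_\mu\ell=UI(\mu)\le3s$.

*Case $s\le\lambda^{-1/2}$.* The fourth central moment of $Y$ is at most $CU^2(1+\mu)^4$, and $\mu\le3+\sqrt s$. Hence $\mathbb E_\mu\phi^2\le C(1+s^2)$. Also

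$$\operatorname{Var}_\mu\ell=U\mu(1+\mu)\log^2\frac{\mu(1+\nu)}{\nu(1+\mu)}\le Cs.$$

Put $R=\lambda(\phi-\ell/6)$. From $\log(1+y)\ge y-y^2$ for $y\ge-1/2$, and $\min\{1,R\}\ge R-R^2$, we obtain

$$Z\ge R-R^2-\lambda^2\phi^2-2\lambda^2.$$

Thus $\mathbb E_\mu Z\ge\lambda s/2-C\lambda^2(1+s^2)\ge-C\lambda^2$, since $\lambda s\le\sqrt{\lambda_0}$.

*Case $s>\lambda^{-1/2}$.* The event $\hat\ell\le A$ implies $|Y-U\nu|\le CA\sqrt U$. We claim that it has probability at most $1/2$.

If $\mu\le\lambda^{-1/8}$, the mean of $Y$ is at distance at least $\sqrt U\lambda^{-1/4}$ from $U\nu$. Its standard deviation is at most $2\sqrt U\lambda^{-1/8}$, so Chebyshev's inequality proves the claim.

If $\mu>\lambda^{-1/8}$, the event forces at least half of the $U$ geometric summands to be at most $CA$, for a larger $C$. Each is that small with probability at most $(CA+1)/\mu$, so Markov's inequality proves the claim.

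In either case $\mathbb E_\mu Z\ge1/2-1/4>0$. ∎

## IV. Examples

### A. Random Walks and Queues

By Theorem 1, simple random walk on $\mathbb Z^d$ admits universal tests exactly when $d\le2$. For the jump chain of a queue, $\nu_x$ is the departure rate at $x$ divided by the arrival rate. With finitely many servers and load $\rho\le1$, this gives $\kappa=\log(1/\rho)$. The two theorems yield four regimes.

| Null model | Universal test | Price $K(P)$ |
|---|---|---|
| $M/M/\infty$ | yes | $1$ |
| $M/M/s$, $\rho<1$ | yes | in $(1,\infty)$, of order $(1-\rho)^{-1/2}$ |
| $M/M/s$, $\rho=1$ | yes | $\infty$ |
| $M/M/s$, $\rho>1$ | no | – |

### B. Expected Stopping Times in Heavy Traffic

The loss also appears in the criterion used in [1].

**Corollary 1.** *Let $P$ be the jump chain of the $M/M/1$ queue, with load $\rho<1$ sufficiently close to one. For every family of level-$\alpha$ tests there is a birth–death alternative $Q$ with $\mathbb E_Q\tau^*_\alpha<\infty$ and*

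$$\limsup_{\alpha\to0}\frac{\mathbb E_Q\tau_\alpha}{\mathbb E_Q\tau^*_\alpha}\ge\frac c{\sqrt{1-\rho}}.$$

*Proof.* Use Step 4 of the proof of Theorem 2 with $\varepsilon=2\sqrt\kappa$. Here $u_x\to1/(1-\rho)$ and $\bar\mu_x\to\rho$. All but finitely many states are good, and $\delta_x^2\to\varepsilon(1-\rho)$, which has order $\kappa^{3/2}$. The difference $|\rho-1/\rho|$ has order $\kappa$ and is much smaller than $\delta_x$. By Pinsker's inequality, every row outside a finite set has divergence at least $c\kappa^{3/2}$ from the null.

By (10), almost every $Q$ spends finite expected time in that set. The increments of $\log L_t^*$ are at most $\log4$. Optional stopping therefore gives

$$\mathbb E_Q\tau^*_\alpha\le Cb\kappa^{-3/2}+O(1).$$

On the other hand, $\delta_x^2\le2\varepsilon\kappa$ outside a finite set, whose contribution to $W$ has bounded mean. Since $T_n\ge\sum_xU_x$, (13) gives $\mathbb P(\tau_\alpha\ge cb\kappa^{-2})\ge\gamma$ along a sequence $\alpha\to0$. By the reverse Fatou lemma, a set of $Q$ of positive prior probability satisfies $\limsup\mathbb E_Q\tau_\alpha/b\ge c\kappa^{-2}$. Dividing the two bounds proves the claim. ∎

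## V. Future Work

Theorem 2 determines the order of the price for small $\kappa$, but not its constant. For large $\kappa$ its bounds on $K(P)-1$ differ by a logarithm. Our upper bounds are almost sure, and we have not proved versions in expectation.

Theorem 1 applies to every irreducible chain, whereas the spatial ordering behind Theorem 2 uses the absence of cycles in the underlying graph. It would be interesting to find the price for a network of queues, where an alternative can also hide information in its route to infinity.

## Appendix

### A. Standard Tools

We use the following facts; see [15] for background.

- *Ville.* A nonnegative supermartingale started at one reaches $1/\alpha$ with probability at most $\alpha$.
- *Singularity.* $\mathbb P_Q\perp\mathbb P_P$ if and only if $L^*_t\to0$ almost surely under $P$, and if and only if $L^*_t\to\infty$ almost surely under $Q$.
- *Hunt's lemma.* If uniformly bounded functions $Z_t$ of the trajectory converge almost surely to $Z$, then $\mathbb E[Z_t\mid X_0,\dots,X_t]\to Z$ almost surely. Lévy's zero–one law is the case of a fixed indicator.
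- *Paley–Zygmund.* For $S\ge0$, $\mathbb P(S\ge\mathbb ES/2)\ge(\mathbb ES)^2/(4\mathbb ES^2)$.
- *Azuma–Hoeffding.* A sum of at most $n$ adapted variables in $[-1,1]$ falls $a$ or more below the sum of its conditional means with probability at most $e^{-a^2/(2n)}$.

### B. Growth of the Likelihood Ratio

**Lemma 3.** *In the setting of Section III-C, let $\kappa>0$ and let $Q\ne P$ be a birth–death alternative. Then $\liminf t^{-1/5}\log L_t^*>0$ almost surely under $Q$.*

*Proof.* Constants here may depend on $P$ and $Q$. Enlarge $x_*$ so that $F=\{0,\dots,x_*\}$ contains a row where the chains differ. Let $F'$ be the set of such rows in $F$. Let $A_t$ be the event that at most $t^{1/5}$ of the first $t$ steps start in $F$.

On $A_t$, for large $t$, either $n_t>t^{1/5}$ or the chain spends $t^{4/5}/2$ consecutive steps in $(x_*,t^{1/5}]$. The first event has null probability at most $te^{-ct^{1/5}}$, because $\kappa>0$. For the second, $(n+1-X_s)^2$ has null drift at least one on $(x_*,n]$. The mean exit time from this interval is thus at most $(n+1)^2$ from every starting point. The second event therefore has null probability at most $te^{-ct^{2/5}}$.

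Hence $\mathbb P_P(A_t)\le e^{-2ct^{1/5}}$ for a smaller $c$ and all large $t$. A change of measure gives

$$\mathbb P_Q\big(A_t,\ \log L_t^*\le ct^{1/5}\big)\le e^{-ct^{1/5}}.$$

Borel–Cantelli proves the bound along the times at which $A_t$ holds.

For the other times, note that from any state of $F$ the alternative reaches $F'$ within $x_*$ steps with probability bounded below. This is because it follows the null on the way to the nearest state of $F'$. By the martingale strong law, if $F$ is visited infinitely often, the visits to $F'$ eventually make up a fraction of the visits to $F$ that is bounded below.

Let $L'_t$ be the factor of $L_t^*$ contributed by the rows in $F'$. The strong law in these finitely many rows gives $\log L'_t\ge ct^{1/5}$ at all large times at which $A_t$ fails. Finally, $L'_t/L^*_t$ is a nonnegative supermartingale under $Q$, and so is almost surely bounded. ∎

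## References

[1] G. Fields, T. Javidi and S. Shekhar, "Sequential one-sided hypothesis testing of Markov chains," arXiv:2501.13187, 2025.

[2] A. Wald, "Sequential tests of statistical hypotheses," *Ann. Math. Statist.*, 1945.

[3] A. Sethi, K. S. Sagar, S. Agrawal, D. Basu and P. N. Karthik, "Asymptotically optimal sequential testing with Markovian data," arXiv:2602.17587, 2026.

[4] S. Wang and N. Si, "Non-rectangular average-reward robust MDPs: Optimal policies and their transient values," arXiv:2603.00945, 2026.

[5] A. Ram and A. Ramdas, "Power one sequential tests exist for weakly compact $\mathscr P$ against $\mathscr P^c$," arXiv:2604.03218, 2026.

[6] A. Ramdas, "A complete characterization of sequential testability and change detectability in i.i.d. models," arXiv:2609.05752, 2026.

[7] R. Degenne and G. Serré, "The optimal rates of sequential testing and bandit identification," arXiv:2612.05673, 2026.

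[8] P. Diaconis and D. Freedman, "de Finetti's theorem for Markov chains," *Ann. Probab.*, 1980.

[9] Yu. I. Ingster and I. A. Suslina, *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*, Springer, 2003.

[10] S. Kakutani, "On equivalence of infinite product measures," *Ann. of Math.*, 1948.

[11] T. E. Harris, "First passage and recurrence distributions," *Trans. Amer. Math. Soc.*, 1952.

[12] H. Kesten, M. V. Kozlov and F. Spitzer, "A limit law for random walk in a random environment," *Compositio Math.*, 1975.

[13] F. Comets, M. Falconnet, O. Loukianov, D. Loukianova and C. Matias, "Maximum likelihood estimator consistency for a ballistic random walk in a parametric random environment," *Stochastic Process. Appl.*, 2014.

[14] C. N. Morris, "Natural exponential families with quadratic variance functions," *Ann. Statist.*, 1982.

[15] R. Durrett, *Probability: Theory and Examples*, 5th ed., Cambridge University Press, 2019.
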